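# Classifier-Free Guidance is a Predictor-Corrector with a Stale Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Bradley and Nakkiran (2024) showed that classifier-free guidance (CFG) with weight $\gamma$, run with the DDPM sampler, has the same SDE limit as a conditional DDIM predictor followed by a Langevin corrector with weight $2\gamma-1$. We give a simpler proof, consisting of one substitution and one subtraction. At every step size, an Euler step of CFG is *exactly* such a predictor and corrector, except that the corrector reads its score before the predictor moves. The theorem then follows from continuity of the score, which holds for every data distribution at positive noise levels. The same identity gives convergence of whole trajectories.

## 1 Introduction

CFG (Ho and Salimans, 2022) steers a diffusion model toward a condition $c$ by running a sampler with the guided score

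$$
s_\gamma(x,t):=(1-\gamma)\nabla_x\log p_t(x)+\gamma\nabla_x\log p_t(x|c). \tag{1}
$$

This is the score of $p_t(x)^{1-\gamma}p_t(x|c)^\gamma$, so one might expect the sampler to produce that distribution at $t=0$. Bradley and Nakkiran (2024) showed that it need not. Their main result, Theorem 3, describes what the stochastic sampler does instead. In the SDE limit, it agrees with *predictor-corrector guidance* (PCG), which alternates conditional denoising with Langevin steps along $s_{2\gamma-1}$.

Their proof has two stages. It derives an SDE from the PCG algorithm, and then rearranges that SDE into the one for CFG. Do we need to pass to the limit before comparing the samplers? It turns out to be easier to compare them first.

1. We show that one step of PCG and one step of CFG differ only in where a single score is evaluated. This proves the theorem for all $\gamma$ and all data distributions (Section 3).
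2. As a supplement, we deduce that PCG trajectories converge to the solution of the CFG SDE (Appendix A). The original argument treats one step only, and our main proof does not use this supplement.

## 2 Preliminaries

We use the variance-preserving diffusion of Song et al. (2021) on $\mathbb R^d$, with a continuous positive schedule $\beta_t$ on $[0,1]$. The condition $c$ is fixed. In the notation (1), $s_0$ is the unconditional score and $s_1$ is the conditional score.

### 2.1 Diffusion Samplers and Langevin Dynamics

The theorem concerns three reverse-time differentials, defined as in Bradley and Nakkiran (2024):

$$
\begin{aligned}
\Delta\mathsf{CFG}_{\mathsf{DDPM}}(x,t,\gamma)&:=-\tfrac12\beta_t x\,dt-\beta_t s_\gamma(x,t)\,dt+\sqrt{\beta_t}\,d\bar w,\\
\Delta\mathsf{DDIM}(x,t)&:=-\tfrac12\beta_t\bigl(x+s_1(x,t)\bigr)\,dt,\\
\Delta\mathsf{LD}_{\mathsf G}(x,t,\gamma)&:=-\tfrac12\beta_t s_\gamma(x,t)\,dt+\sqrt{\beta_t}\,d\bar w.
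\end{aligned}
$$

For any data distribution, the scores and their $x$-Jacobians are continuous on $\mathbb R^d\times(0,1]$. Indeed, $p_t(x)$ and $p_t(x|c)$ are averages of a positive Gaussian kernel. The kernel and its $x$-derivatives are continuous, and are bounded when $t$ is bounded away from zero, so dominated convergence applies.

### 2.2 Steps and SDE Limits

A step starts from $x$ at time $t$ and ends at time $t-h$. Throughout,

$$
\varepsilon:=\beta_{t-h}\,h,\qquad \eta\sim\mathcal N(0,I_d).
$$

A step $x-hf_h+\sqrt h\,\sigma_h\eta$, with $f_h$ and $\sigma_h$ nonrandom, has *SDE limit* $f\,dt+\sigma\,d\bar w$ if $f_h\to f$ and $\sigma_h\to\sigma$ as $h\to0$. This makes precise the one-step limit taken by Bradley and Nakkiran. Adding a nonrandom $o(h)$ term to a step does not change its limit.

The *Euler step* of any differential above replaces $\beta_t\,dt$ by $-\varepsilon$ and $\sqrt{\beta_t}\,d\bar w$ by $\sqrt\varepsilon\,\eta$. Since $\beta$ is continuous, its SDE limit is that same differential. For CFG, the Euler step is

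$$
x_{\mathsf{CFG}}:=x+\tfrac\varepsilon2x+\varepsilon s_\gamma(x,t)+\sqrt\varepsilon\,\eta. \tag{2}
$$

## 3 CFG as a stale predictor-corrector

### 3.1 Predictor-Corrector Guidance

One step of PCG with weight $\gamma'$ is

$$
\begin{aligned}
\text{Predictor:}&& y&:=x+\tfrac\varepsilon2\bigl(x+s_1(x,t)\bigr),\\
\text{Corrector:}&& x_{\mathsf{PCG}}&:=y+\tfrac\varepsilon2 s_{\gamma'}(y,t-h)+\sqrt\varepsilon\,\eta.
\end{aligned} \tag{3}
$$

This is Algorithm 1 of Bradley and Nakkiran with $K=1$ Langevin step. The corrector reads a fresh score, at the point $(y,t-h)$ reached by the predictor. We call the score *stale* if it is read at the starting point $(x,t)$ instead.

### 3.2 The equivalence

**Theorem 1** (CFG is PCG with a stale score). *Let $\gamma\in\mathbb R$ and $\gamma'=2\gamma-1$. Wherever the scores are defined,*

$$
\Delta\mathsf{CFG}_{\mathsf{DDPM}}(x,t,\gamma)=\Delta\mathsf{DDIM}(x,t)+\Delta\mathsf{LD}_{\mathsf G}(x,t,\gamma'). \tag{4}
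$$

*At every $x\in\mathbb R^d$ and $t\in(0,1]$, this differential is the SDE limit of the PCG step (3).*

**Proof.** The score (1) is affine in its weight, and $\gamma$ is the midpoint of $1$ and $\gamma'$. Hence $s_\gamma=\frac12s_1+\frac12s_{\gamma'}$, and substituting gives (4):

$$
\Delta\mathsf{CFG}_{\mathsf{DDPM}}
=\underbrace{-\tfrac12\beta_t(x+s_1)\,dt}_{\Delta\mathsf{DDIM}}\;
\underbrace{-\,\tfrac12\beta_t s_{\gamma'}\,dt+\sqrt{\beta_t}\,d\bar w}_{\Delta\mathsf{LD}_{\mathsf G}}.
$$

As an Euler step, this reads $x_{\mathsf{CFG}}=y+\frac\varepsilon2s_{\gamma'}(x,t)+\sqrt\varepsilon\,\eta$. Subtracting it from (3) leaves

$$
x_{\mathsf{PCG}}-x_{\mathsf{CFG}}=\tfrac\varepsilon2\bigl[s_{\gamma'}(y,t-h)-s_{\gamma'}(x,t)\bigr]. \tag{5}
$$

The right side is nonrandom. It is $o(h)$, because $\varepsilon=O(h)$, $y\to x$, and the score is continuous. So the two steps have the same SDE limit. $\blacksquare$

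The proof never uses that $s_0$ and $s_1$ are gradients, or that the powered densities can be normalized. It therefore applies unchanged to continuous learned scores.

It also explains the weight $2\gamma-1$. The predictor and the corrector each carry half of the score, so their weights must average to $\gamma$. The predictor has weight $1$, which leaves $2\gamma-1$ for the corrector.

## 4 Discussion and Related Works

### 4.1 Comparison with the Original Proof

The statement of Theorem 1 is due to Bradley and Nakkiran (2024), and theirs is the only earlier proof we know. Their Appendix B takes a formal limit of the composed PCG update. It then introduces a second time variable for the Langevin dynamics and integrates over it, to justify adding the corrector to a differential in diffusion time. Their main text expands the resulting drift into conditional and unconditional scores, collects coefficients, and changes the guidance parameter.

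The main saving here is that the separate derivation of the PCG limit is no longer needed. The only step whose limit we take is an Euler step. In (5), the predictor and the noise cancel exactly, and no second time variable appears. The remainder is explicit, so the passage to the limit is rigorous.

The saving in the algebra is modest. The original calculation has only four lines, and it rests on the same affine dependence on $\gamma$. The midpoint relation replaces its expansion, regrouping and change of parameter with one substitution.

### 4.2 Related Works

Predictor-corrector samplers for diffusion were introduced by Song et al. (2021). The case $\gamma=1$ of (4) is the familiar splitting of the reverse SDE into a probability-flow ODE and a Langevin diffusion (Karras et al., 2022), and the idea of halving the score term comes from there. Lam et al. (2026, Section 2.3) recall this splitting and its discretization. Williams et al. (2026, Section 3.1) apply it to guided paths, with the same guided score in both halves.

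Bradley and Nakkiran relate their Langevin step size to that of Du et al. (2023). Their practical Algorithm 2, as printed, already reuses the predictor's network outputs in the corrector. It uses a different DDIM discretization, and they do not derive an exact identity from this reuse or use it in their proof.

### 4.3 Open Questions and Limitations

Like the original theorem, Theorem 1 concerns stochastic CFG. It does not cover the deterministic variant or identify the distribution that CFG generates. At a fixed step size, the gap (5) can be large where the score changes quickly. Finally, the scores need not exist at $t=0$, in which case the last PCG step is undefined. Convergence of trajectories all the way to $t=0$ therefore requires a hypothesis on the data, which we state in Appendix A.

## 5 Conclusion

Halving the guided score writes an Euler step of CFG as a conditional DDIM step followed by a Langevin step with weight $2\gamma-1$ and a stale score. Refreshing that score gives PCG and changes the step by $o(h)$, so the two samplers share an SDE limit.

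## Appendix A: Convergence of Trajectories

We show that (5) also gives the SDE limit in the stronger sense of convergence of paths. The argument is the classical discrete Grönwall proof for Euler's method. Because the noise is additive, it can be run one sample path at a time. Gyöngy (1998) gives more general pathwise results for Euler schemes, which we do not need.

Let $W$ be a standard Brownian motion in $\mathbb R^d$, independent of $z_0\sim\mathcal N(0,I_d)$. Put

$$
b(x,t):=\beta_t\bigl(\tfrac12x+s_\gamma(x,t)\bigr),\qquad A(t):=\int_t^1\beta_r\,dr.
$$

The CFG SDE, started from $z_0$ at time $1$, has the integral form

$$
X(t)=z_0+\int_t^1 b(X(r),r)\,dr+W(A(t)). \tag{6}
$$

For $h=1/N$, put $t_k:=1-kh$, $\varepsilon_k:=\beta_{t_{k+1}}h$ and $A_n:=\sum_{k<n}\varepsilon_k$. The vectors

$$
\eta_k:=\bigl(W(A_{k+1})-W(A_k)\bigr)/\sqrt{\varepsilon_k}
$$

are independent standard Gaussians. Let $z_{k+1}$ be the result of the PCG step (3) from $(z_k,t_k)$, with weight $2\gamma-1$ and noise $\eta_k$.

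**Proposition 2** (PCG paths converge to CFG paths). *Fix $\tau\in[0,1)$. If $\tau=0$, assume that $s_0$, $s_1$ and their $x$-Jacobians are continuous on $\mathbb R^d\times[0,1]$. On every sample path for which (6) has a continuous solution $X$ on $[\tau,1]$,*

$$
\max_{n:\,t_n\ge\tau}|z_n-X(t_n)|\to0\qquad\text{as }h\to0.
$$

**Proof.** Fix such a path. Let $B$ be a closed ball containing every point within distance $1$ of the range of $X$. On $B\times[\tau,1]$, the drift $b$ is Lipschitz in $x$, with some constant $L$.

Consider steps with $x\in B$ and $\tau\le t-h<t\le1$. For these, $|y-x|=O(h)$ uniformly. Since the score is uniformly continuous on compact sets, the gap (5) is uniformly $o(h)$. Replacing $\beta_{t-h}$ by $\beta_t$ in the drift of (2) costs another uniform $o(h)$. So whenever $z_0,\dots,z_{n-1}\in B$, summing at most $1/h$ steps gives

$$
z_n=z_0+h\sum_{k<n}b(z_k,t_k)+W(A_n)+o(1).
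$$

Next, replace the integral in (6) and the integral defining $A$ by Riemann sums. Both integrands are uniformly continuous, and so is $W$ on $[0,\max_t\beta_t]$. Therefore

$$
X(t_n)=z_0+h\sum_{k<n}b(X(t_k),t_k)+W(A_n)+o(1).
$$

Both error terms are uniform in $n$. Set $e_n:=|z_n-X(t_n)|$ and subtract. There is a bound $\delta_h\to0$, independent of $n$, such that

$$
e_n\le\delta_h+Lh\sum_{k<n}e_k\qquad\text{whenever }z_0,\dots,z_{n-1}\in B. \tag{7}
$$

Take $h$ small enough that $\delta_h\exp(L)\le1$. We claim that $e_n\le\delta_h(1+Lh)^n$ whenever $t_n\ge\tau$. This holds for $e_0=0$. If it holds for all $k<n$, then each such $e_k$ is at most $\delta_h\exp(L)\le1$, so $z_k\in B$. Hence (7) applies and gives

$$
e_n\le\delta_h+Lh\,\delta_h\sum_{k<n}(1+Lh)^k=\delta_h(1+Lh)^n.
$$

This proves the claim, and so $\max_n e_n\le\delta_h\exp(L)\to0$. $\blacksquare$
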